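# How Many Rounds of Probing Does a GNN Explainer Need? An Exact Law and a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods that explain Graph Neural Networks (GNNs) probe the model in different ways. Gradient and surrogate methods query it in one or a few batches, while mask optimization queries it over many rounds. Benchmarks often find that neither beats a random choice of edges. We determine what each number of rounds can achieve. Suppose that an explanation keeps $k$ of the $n$ edges at a node whose messages have dimension $d$ and are averaged. For $d\ll k/(R+1)$ and $R$ below roughly $d^{1/3}$, the optimal worst-case unfaithfulness with $R$ rounds of polynomially many queries is

$$(1+o(1))\sqrt{\frac{1/k-1/n}{R+1}}.$$

On the hard models, no such explainer improves on random edges. Once $R$ exceeds $d^{1/3}$ by a polylogarithmic factor, the optimum drops to $\Theta(\sqrt d/k)$, which is the best possible even with full knowledge of the weights. We obtain a corresponding separation for group fairness preservation.

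## 1 INTRODUCTION

A GNN prediction is commonly explained by a small set of edges or features on which the model behaves as it does on the full input. The methods that find such sets fall into three families:

- gradient-based methods (Simonyan et al., 2014; Sundararajan et al., 2017);
- surrogate-based methods (Huang et al., 2020; Vu and Thai, 2020);
- perturbation-based methods (Ying et al., 2019; Luo et al., 2020; Schlichtkrull et al., 2021).

Agarwal, Zitnik and Lakkaraju (2022) asked which of these families is the most effective. They formalized faithfulness, stability and fairness preservation, bounded their violation, and compared nine methods. The perturbation-based family did best on faithfulness and group fairness. Yet a baseline that keeps random edges was competitive with every method on both.

Their bounds cannot rank the families. Their faithfulness bound applies to any mask, however it was found, and they prove no lower bounds. It therefore remained unclear whether better gradient or surrogate methods could close the gap, or whether these families have an inherent limitation.

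**Present work.** We show that the number of *rounds* of access to the model is such a limitation, and we quantify it. We consider edge explanations under mean aggregation. Write $\sigma=\sqrt{1/k-1/n}$, which is essentially the worst-case unfaithfulness of random edges.

1. **Few rounds cannot always beat random edges.** With $R$ rounds and $\exp(o(d/R^3))$ queries, every explainer has unfaithfulness at least $(1-o(1))\sigma/\sqrt{R+1}$ on a family of models where random edges achieve that value. Each query may return all derivatives of the model (Theorem 1).
2. **This bound is exact.** An $R$-round explainer that sees only model outputs matches it on every model, including the leading constant, up to a rounding error (Theorem 2).
3. **The limitation ends at the cube root of the width.** About $d^{1/3}$ rounds give unfaithfulness $O(\sqrt d/k)$, which no explainer can improve in the worst case (Theorem 3).
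4. **Few rounds can hide all of a model's bias.** There are maximally unfair models that every few-round explainer presents as perfectly fair (Theorem 4).

The third result is the main technical contribution. A model can reveal its $d$ relevant directions very slowly, so the natural algorithm, which learns them and then balances them, may need up to $d$ rounds. Our algorithm does not need to learn them all. It turns each round that reveals little into rapid progress towards a mask.

## 2 RELATED WORK

**Limits of explanation methods.** Bilodeau et al. (2024) show that complete and linear attributions can be no better than guessing at inferring model behavior. Blanc et al. (2022) study the number of queries needed to find certificates of monotone Boolean functions. Recent work on GNNs studies symmetry obstructions to top-$k$ masks (Xu et al., 2026), the meaning of edge removal (Di Mauro et al., 2026), and computational complexity (arXiv:2612.18457). We know of no earlier result that relates the faithfulness of edge explanations to the number of rounds.

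**Adaptivity in optimization.** Rounds are a standard resource in parallel optimization (Nemirovski, 1994; Balkanski and Singer, 2018). Our lower bound adapts Nemirovski's construction, in which a maximum of terms reveals one term per round. His bound also has exponent $1/3$. In convex optimization that exponent was later raised to $1/2$ (Bubeck et al., 2019). In our problem it is tight, even for nonconvex models.

**Learning subspaces and rounding.** Recovering relevant directions from gradients, or a few at a time, is an established idea (Fornasier et al., 2012; Chen et al., 2021). When the messages are known, the rate $\sqrt d/k$ follows from classical linear-algebraic rounding (Bárány and Grinberg, 1981). We also use the sub-isotropic rounding of Bansal (2019), a Gaussian walk in the spirit of Lovett and Meka (2015), and the comparison of nearby Gaussians familiar from simulated annealing (Lovász and Vempala, 2006). The new ingredient is an annealing schedule whose speed depends only on the number of directions discovered in the latest round.

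## 3 THEORETICAL ANALYSIS OF ADAPTIVITY IN GNN EXPLANATION METHODS

**Notation: Graphs and GNNs.** A node $u$ has $n$ incident edges. Edge $i$ carries a message $x_i\in\mathbb R^d$ with $\|x_i\|\le1$, and $X$ is the matrix with these columns. Norms are Euclidean or operator norms unless marked otherwise. A *mask* is a nonzero vector $m\in[0,1]^n$, and the output at $u$ under this mask is

$$F(m)=g\!\left(\frac{\sum_i m_ix_i}{\sum_i m_i}\right),\tag{1}$$

where $g:\mathbb R^d\to\mathbb R^p$ is any 1-Lipschitz map. We call the pair $(X,g)$ a *model*. Other bounds on the message norms and the Lipschitz constant simply rescale the unfaithfulness.

Equation (1) covers one- and two-layer networks with mean aggregation, such as GraphSAGE, followed by any Lipschitz readout. Here $x_i$ concatenates the messages that neighbor $i$ sends at each layer. A binary mask has exactly the effect of deleting edges at $u$, because this leaves the first-layer embeddings of the retained neighbors unchanged. For deeper networks, (1) describes masking at the root of the computation tree.

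**Notation: GNN explanations.** An explanation is a set $S$ of $k$ incident edges, with indicator vector $\mathbf 1_S$. We assume $d\le k\le n/2$ throughout, and put

$$q=k/n,\qquad \sigma=\sqrt{1/k-1/n},\qquad \mathcal M=\Big\{m\in[0,1]^n:\sum_i m_i=k\Big\}.$$

Random Edges chooses $S$ uniformly. Logarithms are natural, and constants in $O(\cdot)$ are absolute.

### 3.1 Theoretical Guarantees on Faithfulness with Few Rounds

**Definition 1 (Unfaithfulness).** *The unfaithfulness of $S$ is* $\operatorname{Err}(S)=\|F(\mathbf 1_S)-F(\mathbf 1)\|$.

Agarwal et al. (2022) average this quantity over a set $\mathcal K$ of perturbations of $u$. For perturbations of the features, stack the messages and outputs for all $u'\in\mathcal K$ and divide both by $\sqrt{|\mathcal K|}$. The result is again a model, and its unfaithfulness bounds their average. Stacking multiplies $d$ by at most $|\mathcal K|$. It leaves $d$ unchanged if the messages do not depend on the features of $u$.

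**Definition 2 (Rounds).** *An $(R,Q)$-explainer is a randomized algorithm that knows $n,k,d$ but not $X$ or $g$. It queries at most $Q$ masks in $R$ batches and then outputs $S$. Each batch may depend on the answers to earlier batches.*

A *value query* returns $F(m)$. A *local query* returns the germ of $F$ at $m$, which determines its value and all of its derivatives there. Our lower bounds allow local queries, and our algorithms use only value queries. Computation between rounds is unrestricted.

**Theorem 1 (Lower bound).** *Let $R\ge0$ and $0<\varepsilon\le1/2$, and suppose that*

$$d\ \ge\ 96\,\varepsilon^{-2}(R+1)^3\log\frac{2(Q+1)(R+1)}{\varepsilon}.\tag{2}$$

*There is a distribution over models with scalar output on which every $(R,Q)$-explainer satisfies, with probability at least $1-\varepsilon$,*

$$\operatorname{Err}(S)\ge(1-\varepsilon)\frac{\sigma}{\sqrt{R+1}}.$$

*On the same distribution, Random Edges satisfies $\operatorname{Err}(S)\le(1+\varepsilon)\sigma/\sqrt{R+1}$ with probability at least $1-\varepsilon$.*

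*Proof Sketch.* We split the messages into $R+1$ random blocks. The readout reports the largest imbalance of a block, slightly favoring earlier blocks. Each round exposes only one new block, so the last block is never seen. See Appendix B.1.

**Theorem 2 (Matching upper bound).** *For every $R\ge0$ and $0<\varepsilon\le1$, there is an $(R,n^{O(1)})$-explainer such that, on every model,*

$$\mathbb E\operatorname{Err}(S)\le(1+\varepsilon)\frac{\sigma}{\sqrt{R+1}}+O\!\left(\frac{\sqrt{d/\varepsilon}}{k}\right).$$

*Proof Sketch.* Each round samples masks that are balanced in all known directions, and learns the directions responsible for their error. This yields $R+1$ candidate distributions. Their errors are charged to orthogonal subspaces, which share one variance budget. See Appendix B.2.

### 3.2 Theoretical Guarantees on Faithfulness beyond the Cube Root

**Theorem 3 (Optimal faithfulness).** *There is an absolute constant $c_0$ such that, for every $Q\ge n^{c_0}$, some $(R,Q)$-explainer with*

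$$R=O\!\left(\log^3 n\cdot\Big(1+\big(d/\log Q\big)^{1/3}\Big)\right)\tag{3}$$

*has $\mathbb E\operatorname{Err}(S)=O(\sqrt d/k)$ on every model. More generally, given any $m_0\in\mathcal M$, it finds $S$ with*

$$\mathbb E\|F(\mathbf 1_S)-F(m_0)\|=O(\sqrt d/k).$$

*Conversely, there is a model on which every set of $k$ edges has $\operatorname{Err}(S)\ge\sqrt d/(4k)$.*

*Proof Sketch.* We grow a Gaussian perturbation of the mask from negligible size to full size, keeping the output almost fixed. If a round reveals $b$ new directions, we stop the growth in those directions. All remaining directions can then grow by a factor $1+\Theta(1/\sqrt b)$, because the resulting distribution is close to one that has just been tested. Since $\sum_j b_j=O(d)$, the logarithm of the total growth over $R$ rounds is at least of order $R^{3/2}/\sqrt d$. Polylogarithmically many such perturbations bring the mask close to a binary one. See Appendix B.3.

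Let $\mathcal U(R,Q)$ be the best worst-case expected unfaithfulness of an $(R,Q)$-explainer.

**Corollary 1.** *There is an absolute constant $c>0$ such that the following hold whenever $Q$ is at least a sufficiently large fixed power of $n$.*

1. *If $(R+1)^3\log Q\le cd$, then $\mathcal U(R,Q)=\Theta\big(1/\sqrt{k(R+1)}+\sqrt d/k\big)$.*
2. *If $(R+1)^3\log Q=o(d)$ and $(R+1)d=o(k)$, then $\mathcal U(R,Q)=(1+o(1))\,\sigma/\sqrt{R+1}$.*
3. *If $R$ is at least the bound in (3), then $\mathcal U(R,Q)=\Theta(\sqrt d/k)$.*

*Proof.* Note that $1/(2k)\le\sigma^2\le1/k$. Part 1 follows from Theorems 1 and 2 with $\varepsilon=1/2$, together with the converse in Theorem 3. For part 2, let $\varepsilon$ tend to zero sufficiently slowly. Part 3 is Theorem 3. ∎

### 3.3 Theoretical Guarantees on Fairness Preservation

Let a binary sensitive feature $s$ split $\mathcal K$ into two groups with proportions $\pi_0,\pi_1>0$. Let $F$ stack the predicted probabilities of class 1, as in Section 3.1. The model has *margin* $\mu$ if, on the full graph, each of these probabilities is at distance at least $\mu$ from $1/2$.

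**Definition 3 (Group fairness mismatch; Agarwal et al., 2022).** *Let $\operatorname{SP}(m)$ be the absolute difference between the rates of predicted label 1 in the two groups, under mask $m$. The mismatch of $S$ is $|\operatorname{SP}(\mathbf 1_S)-\operatorname{SP}(\mathbf 1)|$.*

**Theorem 4.**

1. *On every model with margin $\mu$, the mismatch is at most $(\pi_0^{-1/2}+\pi_1^{-1/2})\operatorname{Err}(S)/\mu$.*
2. *Under (2), there is a distribution over models with equal groups and $\operatorname{SP}(\mathbf 1)=1$ on which every $(R,Q)$-explainer has $\operatorname{SP}(\mathbf 1_S)=0$ with probability at least $1-\varepsilon$. On the same models, the explainer of Theorem 3 has expected mismatch $O(\sqrt{d(R+1)/k})$.*

*Proof Sketch.* A label can change only if its probability moves by $\mu$. For part 2, we use the hard function of Theorem 1 to switch off the advantage of one group. See Appendix B.4.

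## 4 IMPLICATIONS FOR THE EMPIRICAL ANALYSIS OF GNN EXPLANATION METHODS

**Comparing the families.** Vanilla gradients, Integrated Gradients and surrogates fitted to a fixed sample all have $R=1$. By Theorem 1, no choice of scores or surrogate lets them beat Random Edges by a constant factor on the hard models, unless they use $\exp(\Omega(d))$ queries. Optimizing a mask for $T$ gradient steps, as GNNExplainer does, has $R=T$. Theorem 3 shows that this kind of access suffices for optimal faithfulness, although it does not show that GNNExplainer attains it. PGExplainer and GraphMASK read hidden embeddings, so the lower bound does not apply to them.

**Rounds and explanation size.** In the regime of Corollary 1(2) with $k\ll n$, an optimal $R$-round explainer has the worst-case faithfulness of $(R+1)k$ random edges.

**Rounding soft masks.** Many methods compute a soft mask and keep its largest entries. Theorem 3 gives a replacement for this step that preserves the output to within $O(\sqrt d/k)$. It needs only value queries and linear algebra.

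**Scope.** These results are worst-case and asymptotic, and we have not optimized the constants in (2) or the query counts. They are consistent with the findings of Agarwal et al. (2022), but they do not establish the cause of those findings on any dataset. We ran no experiments. We make no claim about feature masks or about the stability of our explainers.

## 5 CONCLUSIONS

For edge explanations under mean aggregation, the number of rounds governs the faithfulness that a black-box explainer can guarantee. Below the cube root of the message dimension, $R$ rounds divide the worst-case error by $\sqrt{R+1}$, and sparse explanations can conceal all of a model's bias. Above the cube root, up to logarithmic factors, model outputs are as useful in the worst case as the weights themselves.

# Supplementary Materials

## A Overview of the Subroutines

Both explainers use three subroutines. We write $P_V$ for the orthogonal projection onto a subspace $V$, and $P$ for the projection onto $\mathbf 1^\perp$. Put $A=XP$, so that $\operatorname{rank}A\le d$ and $\|A\|\le\|A\|_F\le\sqrt n$. Fix

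$$\tau=n^{-4},\qquad \eta=\tau^2/(2n^2),\qquad\text{an integer }N\ge n^{24}.$$

### A.1 Estimating Jacobians from Values

We use the spherical estimator of Flaxman et al. (2005).

**Lemma 1.** *There is a $C^1$ function $f:\mathbb R^n\to\mathbb R^p$ such that:*

1. *$\|f(m)-kF(m)\|\le1$ for all $m\in\mathcal M$;*
2. *$\|Df(m)v\|\le\|Av\|$ for all $m,v\in\mathbb R^n$;*
3. *at each $m\in\mathcal M$, two nonadaptive value queries give an unbiased estimate of $Df(m)$ with Frobenius norm at most $n^{3/2}$.*

*Proof.* Let $H(w)=k\,g\big(X(q\mathbf 1+Pw)/k\big)$. Then $\|H(w)-H(w')\|\le\|A(w-w')\|$. Also, $H(w)=kF(q\mathbf 1+Pw)$ whenever $q\mathbf 1+Pw\in\mathcal M$. With $\nu=n^{-2}$ and $\zeta$ uniform in the unit ball, define

$$f(m)=\mathbb E\,H\big((1-\nu)m+\nu q\zeta\big).$$

This function is $C^1$ and inherits the Lipschitz bound of $H$, which gives part 2. On $\mathcal M$ we have $H=kF$ and $\|f-H\|\le\nu\sqrt n(\sqrt k+1)\le1$, which gives part 1.

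By the divergence theorem, with $w=(1-\nu)m$ and $\zeta$ now uniform on the unit sphere,

$$Df(m)=\frac{(1-\nu)n}{\nu q}\,\mathbb E\big[(H(w+\nu q\zeta)-H(w))\zeta^\top\big].$$

Each sample has Frobenius norm at most $n\|A\|\le n^{3/2}$. The two masks to be queried are $(1-\nu)m+\nu q\mathbf 1$ and $(1-\nu)m+\nu q(\mathbf 1+P\zeta)$. Both lie in $\mathcal M$ because $q\le1/2$. ∎

Each explainer needs at most $N^{O(1)}$ Jacobians. By Chebyshev's inequality and a union bound, averaging $N^{O(1)}$ samples for each makes all estimates $\eta$-accurate, except with probability $1/n$.

We analyze the idealized run in which any inaccurate estimate is replaced by the true Jacobian. Any two values of $F$ differ by at most 2, so the idealization changes the expected error by at most $2/n\le1/k$. The actual explainer stops and returns any $k$ edges if a subspace below reaches dimension $2d$. Its bounds on rounds and queries therefore always hold.

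### A.2 Learning Directions in One Round

Call a $C^1$ map $\varphi:\mathbb R^n\to\mathbb R^p$ *admissible on $\Omega$* if:

- $\|D\varphi\|\le\sqrt n$ everywhere;
- the rows of all its Jacobians lie in one subspace $W$ of dimension at most $d$;
- $\eta$-accurate estimates of its Jacobian are available at all points of the known set $\Omega$.

By Lemma 1, $f$ is admissible on $\mathcal M$, with $W$ the row space of $A$.

**Procedure $\mathrm{Extend}(V,\mathcal D)$.** Draw $N$ independent points from the distribution $\mathcal D$. In one round, estimate the Jacobian at those points that lie in $\Omega$. Process the estimates $\hat J$ in order. While $\|\hat JP_{V^\perp}\|>\tau$, choose a unit vector $a$ with $\|P_{V^\perp}\hat J^\top a\|>\tau$ and add $\hat J^\top a$ to $V$. Return the final subspace.

Define

$$\operatorname{Bad}(V)=\{y\in\Omega:\|D\varphi(y)P_{V^\perp}\|>2\tau\}.$$

**Lemma 2.** *In any sequence of calls for the same $\varphi$ starting from $V=0$, the dimension stays below $2d$. Conditionally on the past, the output $V'$ of each call satisfies $\mathbb E\,\mathcal D(\operatorname{Bad}(V'))\le2d/N$.*

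*Proof.* Suppose that $2d$ vectors are added, and form the matrix with these columns. Each column has distance more than $\tau$ from the span of the earlier ones. The product of the singular values therefore exceeds $\tau^{2d}$.

Each column has norm at most $2\sqrt n$ and lies within $\eta$ of $W$. Since $2d\le n$, all singular values are at most $2n$, and the last $d$ are at most $\eta\sqrt n$. Their product is at most $(2n^{3/2}\eta)^d\le\tau^{2d}$, a contradiction.

Let $\beta_i$ be the $\mathcal D$-measure of the bad set after $i$ points have been processed. This sequence is nonincreasing. Since $2\tau-\eta>\tau$, point $i+1$ causes an addition with conditional probability at least $\beta_i$. Hence $N\,\mathbb E\beta_N\le\sum_{i<N}\mathbb E\beta_i\le2d$. ∎

### A.3 Final Rounding

We use the pivotal method of Deville and Tillé (1998), which makes no queries.

**Lemma 3.** *From any $m\in\mathcal M$ one can sample a set $S$ of size $k$ such that*

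$$k^2\,\mathbb E\|F(\mathbf 1_S)-F(m)\|^2\le2\sum_i m_i(1-m_i).$$

*Proof.* The coordinates have an integer sum, so a nonbinary mask has two fractional coordinates $i,j$. Move along $\pm(e_i-e_j)$ until one of them reaches $0$ or $1$, choosing the direction at random so that the move has mean zero. Repeat until the mask is binary.

Suppose that the coefficient of a move has variance $v$. In expectation, this move adds $v\|x_i-x_j\|^2\le4v$ to the squared displacement of $Xm$, and it lowers $\sum_i m_i(1-m_i)$ by $2v$. Sum over the moves and use that $g$ is 1-Lipschitz. ∎

## B Proofs for Theorems in Section 3

### B.1 Analyzing the Limits of Few Rounds (Theorem 1)

**The models.** Put

$$b=\Big\lfloor\frac d{R+1}\Big\rfloor,\qquad \delta=\frac{\varepsilon}{2(R+1)},\qquad \theta=\frac{1-\delta}{1+\delta},\qquad \kappa=\frac{\delta\sigma}{(R+1)^{3/2}}.$$

Let $X_1,\dots,X_{R+1}$ be $b\times n$ matrices with independent uniform entries $\pm1/\sqrt{b(R+1)}$. Stack them and pad with zero rows to obtain $X$, whose columns have norm 1. Write $y(m)=m/\|m\|_1-\mathbf 1/n$, and define

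$$F_t(m)=\max_{1\le j\le t}\big\{\theta^{j-1}\|X_jy(m)\|-(j-1)\kappa\big\},\qquad F=F_{R+1}.$$

This has the form (1), with the 1-Lipschitz readout

$$g(z)=\max_j\big\{\theta^{j-1}\|z_j-X_j\mathbf 1/n\|-(j-1)\kappa\big\},$$

where $z_j$ is the $j$th block of $z$. We have $F(\mathbf 1)=0$, and $\|y(\mathbf 1_S)\|=\sigma$ for every set $S$ of size $k$.

**Typical vectors.** Call $y$ *typical for block $j$* if

$$(1-\delta)\|y\|\le\sqrt{R+1}\,\|X_jy\|\le(1+\delta)\|y\|.$$

By the Johnson–Lindenstrauss bound for sign matrices (Achlioptas, 2003), a fixed $y$ fails this test with probability at most $2e^{-b(\delta^2/4-\delta^3/6)}\le2e^{-b\delta^2/12}$.

Suppose that $y=y(m)$ is typical for blocks $t,\dots,R+1$. For every $j>t$,

$$\theta^{j-1}\|X_jy\|\le\frac{\theta^t(1+\delta)\|y\|}{\sqrt{R+1}}\le\theta^{t-1}\|X_ty\|.$$

Because $\kappa>0$, term $j$ of the maximum is strictly smaller than term $t$. Thus $F=F_t$ in a neighborhood of $m$.

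**A simulated run.** Fix the random seed of the explainer, and answer round $t$ using $F_t$. In this run, the queries of round $t$ depend only on $X_1,\dots,X_{t-1}$. The output depends only on $X_1,\dots,X_R$.

Consider the event that, for every $t$, each query of round $t$ is typical for all blocks $j\ge t$, and that the output is typical for block $R+1$. By independence, this event fails with probability at most

$$2(Q+1)(R+1)e^{-b\delta^2/12}\le\varepsilon.$$

Here we used $b\ge d/(2(R+1))$ and (2). On this event, induction on $t$ shows that the real and simulated runs coincide. Using $\theta\ge1-2\delta$, we obtain

$$\operatorname{Err}(S)\ge\frac{\theta^R(1-\delta)\sigma}{\sqrt{R+1}}-R\kappa\ge\big(1-(2R+2)\delta\big)\frac{\sigma}{\sqrt{R+1}}=(1-\varepsilon)\frac{\sigma}{\sqrt{R+1}}.$$

Finally, a uniformly random $S$ is typical for all blocks with probability at least $1-\varepsilon$. It then satisfies $0\le F(\mathbf 1_S)\le(1+\delta)\sigma/\sqrt{R+1}$. ∎

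*Remark.* These models are realized by giving the neighbors one-hot features and using $X$ as the weight matrix of one mean-aggregation layer. The features reveal nothing about $X$. The argument applies to every $y\in\mathbb R^n$, so it also covers queries that change the features or differentiate with respect to them.

### B.2 Analyzing the Few-Round Explainer (Theorem 2)

The following is a form of sub-isotropic rounding (Bansal, 2019). We include a proof because we need the constant $1+\varepsilon$.

**Lemma 4.** *If $\dim V<2d$, there is a distribution $\mathcal B(V)$ on $\mathcal M$ such that, for $m\sim\mathcal B(V)$ and $y=m-q\mathbf 1$:*

1. *$y\perp V$;*
2. *$\mathbb E\,yy^\top\preceq(1+\varepsilon)q(1-q)I$;*
3. *$m$ has fewer than $2d(1+1/\varepsilon)$ fractional coordinates.*

*Proof.* Let $\operatorname{diag}(\cdot)$ denote the diagonal part of a matrix. We first show that if $L\subseteq\mathbb R^h$ has codimension at most $2d$ and $h\ge2d(1+1/\varepsilon)$, then some nonzero $U\succeq0$ with range in $L$ satisfies

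$$U\preceq(1+\varepsilon)\operatorname{diag}(U).\tag{4}$$

Let $M\succeq0$ have positive diagonal part $\Lambda$. The matrix $\Lambda^{-1/2}M\Lambda^{-1/2}$ is positive semidefinite with trace $h$. Some vector in $\Lambda^{1/2}L$ therefore has Rayleigh quotient at most $h/(h-2d)\le1+\varepsilon$. Equivalently, some unit vector $v\in L$ has $v^\top Mv\le(1+\varepsilon)v^\top\Lambda v$. By continuity, this holds for all $M\succeq0$.

Now apply the minimax theorem to the bilinear form

$$\langle M,\ U-(1+\varepsilon)\operatorname{diag}(U)\rangle=\langle M-(1+\varepsilon)\operatorname{diag}(M),\ U\rangle,$$

where $M$ and $U$ are positive semidefinite with trace one, and $U$ has range in $L$. This gives (4).

Next consider distributions on $\{m\in\mathcal M:m-q\mathbf 1\perp V\}$ that have mean $q\mathbf 1$ and whose covariance satisfies (4). The point mass at $q\mathbf 1$ is one. By compactness and Carathéodory's theorem, a finitely supported one maximizes the trace of the covariance.

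Suppose that one of its atoms has $h\ge2d(1+1/\varepsilon)$ fractional coordinates. Let $L$ consist of the vectors supported on these coordinates and orthogonal to both $V$ and $\mathbf 1$, and take $U$ as above. Perturb the atom by a small symmetric, finitely supported random vector with covariance proportional to $U$. This preserves all constraints and increases the trace, a contradiction. Part 3 follows.

Part 2 follows from (4), since a variable in $[0,1]$ with mean $q$ has variance at most $q(1-q)$. ∎

**The explainer.** We may assume $R\le n$, since $\sigma/\sqrt{n+1}\le1/k$. Take $N=n^{24}$, $\varphi=f$ and $V_0=0$.

1. For $j=0,\dots,R-1$, let $\mathcal D_j$ be the law of $q\mathbf 1+t(m-q\mathbf 1)$, where $m\sim\mathcal B(V_j)$ and $t$ is independent and uniform on $[0,1]$. Set $V_{j+1}=\mathrm{Extend}(V_j,\mathcal D_j)$.
2. Choose $j$ uniformly from $\{0,\dots,R\}$, draw a fresh $m\sim\mathcal B(V_j)$, and round it by Lemma 3.

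**Analysis.** Put $V_{R+1}=\mathbb R^n$ and $\Pi_{j+1}=P_{V_{j+1}}-P_{V_j}$. Fix $j$ and let $y=m-q\mathbf 1$. Since $y\perp V_j$, we have $y=\Pi_{j+1}y+P_{V_{j+1}^\perp}y$. Integrating along the segment and using $\|y\|\le\sqrt n$ gives

$$\|f(m)-f(q\mathbf 1)\|\le\|A\Pi_{j+1}y\|+2\tau\sqrt n+n\int_0^1\mathbb I\{q\mathbf 1+ty\in\operatorname{Bad}(V_{j+1})\}\,dt.$$

The bad set is empty for $j=R$, and Lemma 2 applies for $j<R$. So the last two terms have total expectation at most $2\tau\sqrt n+2dn/N\le1$.

For the first term, condition on all the subspaces and average over $j$ and $m$. Lemma 4 gives

$$\mathbb E\|A\Pi_{j+1}y\|^2\le\frac{(1+\varepsilon)q(1-q)}{R+1}\sum_{i=1}^{R+1}\|A\Pi_i\|_F^2\le\frac{(1+\varepsilon)q(1-q)n}{R+1}=\frac{(1+\varepsilon)k^2\sigma^2}{R+1}.$$

By Lemmas 3 and 4, rounding adds $O(\sqrt{d/\varepsilon}/k)$ to the expected error. Since $F(q\mathbf 1)=F(\mathbf 1)$, Lemma 1(1) completes the proof. ∎

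### B.3 Analyzing the Annealing Explainer (Theorem 3)

The next lemma finds a large Gaussian perturbation that leaves the output almost unchanged.

**Lemma 5 (Annealing).** *Let $\varphi$ be admissible on $\Omega$. Suppose that every centered Gaussian with covariance at most $I$ lies outside $\Omega$ with probability at most $n^{-9}$. With*

$$O\Big(\log n+\big(d\log^2n/\log N\big)^{1/3}\Big)$$

*calls to* Extend, *one can find a symmetric matrix $0\preceq B\preceq I$ that is the identity on a subspace of codimension less than $2d$ and satisfies*

$$\mathbb E\|\varphi(B\xi)-\varphi(0)\|=O(n^{-2}),$$

*where $\xi\sim\mathcal N(0,I_n)$ is independent of $B$, and the expectation is over both.*

*Proof.* Start with $V_0=0$, $B_0=0$ and $\lambda_1=n^{-4}$. Write

$$Y_j(\lambda)=B_j\xi+\lambda P_{V_j^\perp}\xi.$$

Round $j\ge1$ proceeds as follows.

1. Set $V_j=\mathrm{Extend}(V_{j-1},\mathcal D_j)$, where $\mathcal D_j$ is the law of $Y_{j-1}(\lambda)$ for an independent uniform $\lambda\in[0,1]$.
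2. Let $\Pi_j=P_{V_j}-P_{V_{j-1}}$, and let $b_j$ be its rank. Set $B_j=B_{j-1}+\lambda_j\Pi_j$.
3. Set $\delta_j=\frac14\min\{1,\sqrt{(\log N)/b_j}\}$, with $\delta_j=\frac14$ if $b_j=0$. Set $\lambda_{j+1}=\min\{1,\lambda_je^{\delta_j}\}$.

Stop at the first round $J$ with $\lambda_{J+1}=1$, and return $B=B_J+P_{V_J^\perp}$. By Lemma 2, this matrix has the required form.

**Number of rounds.** We have $\sum_{j<J}\delta_j<4\log n$. So at most $16\log n$ rounds $j<J$ have $\delta_j=1/4$. The remaining rounds $j<J$ satisfy

$$\sum b_j^{-1/2}\le\frac{16\log n}{\sqrt{\log N}},\qquad \sum b_j\le2d.$$

By Hölder's inequality, their number is at most

$$\Big(\sum b_j^{-1/2}\Big)^{2/3}\Big(\sum b_j\Big)^{1/3}\le8\Big(\frac{d\log^2n}{\log N}\Big)^{1/3}.$$

This proves the bound on the number of calls. In particular, $J=O(n)$ always.

**A path from near zero to $B\xi$.** From now on, $\xi$ is independent of the whole run. By construction,

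$$Y_0(\lambda_1)=\lambda_1\xi,\qquad Y_j(\lambda_j)=Y_{j-1}(\lambda_j),\qquad Y_J(\lambda_{J+1})=B\xi.$$

Hence

$$\varphi(B\xi)-\varphi(\lambda_1\xi)=\sum_{j=1}^J\int_{\lambda_j}^{\lambda_{j+1}}D\varphi(Y_j(\lambda))\,P_{V_j^\perp}\xi\,d\lambda.\tag{5}$$

Also, $\mathbb E\|\varphi(\lambda_1\xi)-\varphi(0)\|\le\lambda_1n=n^{-3}$. It therefore suffices to show that each summand in (5) has expected norm $O(n^{-3})$, conditionally on any history in which round $j$ is reached.

**Change of measure.** Fix the outcome of round $j$, and let

$$\beta(\lambda)=\Pr_\xi[Y_{j-1}(\lambda)\in\operatorname{Bad}(V_j)].$$

Take $\lambda\in[\lambda_j,\lambda_{j+1}]$. The laws of $Y_j(\lambda)$ and $Y_{j-1}(\lambda)$ are both products over the three subspaces $V_{j-1}$, $\operatorname{range}\Pi_j$ and $V_j^\perp$. They differ only on the middle factor, where they are $\mathcal N(0,\lambda_j^2I_{b_j})$ and $\mathcal N(0,\lambda^2I_{b_j})$.

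Put $r=\lambda_j/\lambda$, so that $0\le1-r^2\le2\delta_j\le1/2$. A Gaussian integral shows that the density of the first law with respect to the second has second moment

$$\big(1-(1-r^2)^2\big)^{-b_j/2}\le e^{4b_j\delta_j^2}\le N^{1/4}.$$

By Cauchy–Schwarz,

$$\Pr_\xi[Y_j(\lambda)\in\operatorname{Bad}(V_j)]\le N^{1/8}\sqrt{\beta(\lambda)}.$$

Now average over the outcome of round $j$. Lemma 2 gives $\mathbb E\int_0^1\beta(\lambda)\,d\lambda\le2d/N$. Each $Y_j(\lambda)$ has covariance at most $I$. Jensen's inequality and $N\ge n^{24}$ then give

$$\mathbb E\int_{\lambda_j}^{\lambda_{j+1}}\mathbb I\{Y_j(\lambda)\in\operatorname{Bad}(V_j)\cup\Omega^c\}\,d\lambda\le N^{1/8}\sqrt{2d/N}+n^{-9}=O(n^{-8}).$$

Outside this event, the integrand in (5) has norm at most $2\tau\|\xi\|$. It always has norm at most $\sqrt n\|\xi\|$. By Cauchy–Schwarz again, the expected norm of the summand is at most

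$$2\tau\sqrt n+n\cdot O(n^{-4})=O(n^{-3}).\qquad∎$$

**The explainer.** Put $\rho=5\sqrt{\log n}$, $\alpha=1/(2\rho)$ and $T=\lceil16\alpha^{-2}\log n\rceil=O(\log^2n)$. Start at $m=m_0$. To explain the full graph, take $m_0=q\mathbf 1$. Repeat the following step $T$ times.

1. Let $\Gamma$ be the diagonal matrix with entries $m_i(1-m_i)$, and let $P'$ be the projection onto $(\Gamma\mathbf 1)^\perp$. Define
$$\varphi(y)=f(m+\alpha\Gamma P'y),\qquad\Omega=\{y:\|P'y\|_\infty\le\rho\}.$$
2. Apply Lemma 5 to $\varphi$, starting afresh from $V_0=0$, to obtain $B$.
3. Draw a fresh $\xi$. Set $z=P'B\xi$ if $B\xi\in\Omega$, and $z=0$ otherwise. Replace $m$ by $m+\alpha\Gamma z$.

Finally, round the resulting mask $m^*$ by Lemma 3.

**Lemma 5 applies.** For $y\in\Omega$, the vector $\alpha\Gamma P'y$ has coordinate sum zero. Its $i$th coordinate has size at most $m_i(1-m_i)/2$. Thus $m+\alpha\Gamma P'y\in\mathcal M$. Since $\|\alpha\Gamma P'\|\le1$, the map $\varphi$ is admissible on $\Omega$. A centered Gaussian with covariance at most $I$ leaves $\Omega$ with probability at most $2ne^{-\rho^2/2}\le n^{-9}$.

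**The output is preserved.** By Lemma 5, each step changes $f(m)$ by $O(n^{-2})$ in expected norm. Hence

$$\mathbb E\|f(m^*)-f(m_0)\|=O(Tn^{-2})=O(1).\tag{6}$$

**The mask becomes nearly binary.** Condition on $m$ and $B$. The covariance $P'B^2P'$ is at most $I$, and it is the identity on a subspace of codimension at most $2d$. Its trace is therefore at least $n-2d$. By Cauchy–Schwarz, the truncation in step 3 lowers the second moment of each coordinate by at most $\sqrt{3n^{-9}}$. Since $\Omega$ is symmetric, we get

$$\mathbb Ez=0,\qquad \mathbb Ez_i^2\le1,\qquad\sum_i(1-\mathbb Ez_i^2)\le2d+1\le3d.\tag{7}$$

Let $\psi(a)=\sqrt{a(1-a)}$, so that $\psi''=-1/(4\psi^3)$ on $(0,1)$. If $|\Delta|\le\psi(a)^2/2$, then $\psi^2\le\frac32\psi(a)^2$ between $a$ and $a+\Delta$. Taylor's theorem gives

$$\psi(a+\Delta)\le\psi(a)+\psi'(a)\Delta-\frac{\Delta^2}{16\,\psi(a)^3}.$$

Apply this with $\Delta=\alpha\psi(m_i)^2z_i$ at each fractional coordinate. The other coordinates do not move. Write $\Psi(m)=\sum_i\psi(m_i)$. Using (7) and $\psi\le1/2$,

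$$\mathbb E\,\Psi(m+\alpha\Gamma z)\le\Psi(m)-\frac{\alpha^2}{16}\sum_i\psi(m_i)\,\mathbb Ez_i^2\le\Psi(m)-\frac{\alpha^2}{16}\Big(\Psi(m)-\frac{3d}2\Big).$$

Since $\Psi(m_0)\le n$, iterating gives

$$\mathbb E\Psi(m^*)\le\frac{3d}2+ne^{-\alpha^2T/16}\le3d.$$

As $2\psi^2\le\psi$, Lemma 3 yields $\mathbb E\|F(\mathbf 1_S)-F(m^*)\|\le\sqrt{3d}/k$. Together with (6) and Lemma 1(1), this gives

$$\mathbb E\|F(\mathbf 1_S)-F(m_0)\|=O(\sqrt d/k).$$

**Rounds and queries.** The explainer uses at most $N^{c_1}$ queries for an absolute constant $c_1$. Take $c_0=24c_1$ and $N=\lfloor Q^{1/c_1}\rfloor$, so that $N\ge n^{24}$ and $\log N=\Theta(\log Q)$. The $T$ applications of Lemma 5 use

$$O\big(\log^3n+\log^{8/3}n\cdot(d/\log Q)^{1/3}\big)$$

rounds, which is within (3).

**The converse.** Let $a=\lceil1/(4q)\rceil$. Since $q\le1/2$, we have $qa\in[1/4,3/4]$, and so $da\le k/q=n$. Use each of the $d$ standard basis vectors as the message of $a$ edges, and give the remaining edges the message zero. Let $g(z)=\|z-X\mathbf 1/n\|$.

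For any set $S$ of $k$ edges, each coordinate of $X\mathbf 1_S/k-X\mathbf 1/n$ equals $(\ell-qa)/k$ for some integer $\ell$. It therefore has size at least $1/(4k)$, and $\operatorname{Err}(S)\ge\sqrt d/(4k)$. ∎

### B.4 Analyzing Fairness Preservation (Theorem 4)

**Part 1.** Let $\Delta_{u'}$ be the change in the class-1 probability of $u'$ caused by masking. Then $\operatorname{Err}(S)^2$ is the mean of $\Delta_{u'}^2$ over $\mathcal K$. By Cauchy–Schwarz, the mean of $|\Delta_{u'}|$ over group $s$ is at most $\operatorname{Err}(S)/\sqrt{\pi_s}$.

A label changes only if $|\Delta_{u'}|\ge\mu$. So the rate of label 1 in group $s$ changes by at most $\operatorname{Err}(S)/(\mu\sqrt{\pi_s})$. Adding the bounds for the two groups proves part 1.

**Part 2.** Let $\Phi$ denote the random function $F$ of Appendix B.1, and put $\mu=\sigma/(4\sqrt{R+1})$. Let $\mathcal K$ consist of $u$ and its copy with the sensitive feature $s\in\{0,1\}$ flipped. Define the probability of class 1 to be

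$$\tfrac12-\mu+s\big(2\mu-\min\{\Phi(m),2\mu\}\big).$$

The stacked output is a model of the form (1) with the same messages. Since $\Phi(\mathbf 1)=0$, the predicted label on the full graph is $s$. Thus the model has margin $\mu$ and $\operatorname{SP}(\mathbf 1)=1$.

A local query to this model can be answered by a local query to $\Phi$. By Theorem 1, every $(R,Q)$-explainer therefore satisfies

$$\Phi(\mathbf 1_S)\ge(1-\varepsilon)\frac{\sigma}{\sqrt{R+1}}\ge2\mu$$

with probability at least $1-\varepsilon$. In that case both groups receive label 0, so $\operatorname{SP}(\mathbf 1_S)=0$.

For the explainer of Theorem 3, part 1 bounds the expected mismatch by $O(\sqrt d/(k\mu))=O(\sqrt{d(R+1)/k})$. ∎
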